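# A Convergence Criterion for the CQ Method with Vanishing Times for Self-Adjoint Semigroups

Claude

*Autonomous unpublished manuscript*

We ask how fast the times in the CQ method of He and Chen may tend to zero when the semigroup and the starting point are given. We answer this for the linear semigroups $T(t)=e^{-tA}$ with $A$ nonnegative and self-adjoint. Suppose that $x_0$ is not a common fixed point and that $\tau_n>0$ decreases to $0$. The method converges strongly to the nearest common fixed point, for all relaxation parameters bounded away from $1$ and all vanishing times that eventually satisfy $t_n\ge\tau_n$, if and only if $\sum_n\tau_n^2\,\|(I-T(\tau_n))^nx_0\|^{-1/n}=\infty$.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space and $\{T(t):t\ge0\}$ a nonexpansive semigroup on a closed convex set $C\subset H$. Its set $F$ of common fixed points is assumed nonempty, and $P_F$ denotes the metric projection onto $F$.

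In 2003, Nakajo and Takahashi [1] approximated $P_Fx_0$ by a projection method based on long time averages of the semigroup. The underlying construction goes back to Haugazeau; see [2]. In the same year, Suzuki [3] showed that an implicit iteration can use single values $T(t_n)$, with $t_n\to0$, in place of averages.

In 2007, He and Chen [4] combined the two ideas in the scheme

$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)T(t_n)x_n,\\
C_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n&=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_0,
\end{aligned}\tag{1.1}
$$

where

$$\alpha_n\ge0,\qquad \sup_n\alpha_n<1,\qquad t_n\ge0,\qquad t_n\to0.\tag{1.2}$$

They asserted that (1.2) implies $x_n\to P_Fx_0$. The choice $t_n\equiv0$ shows that some lower bound on the times is needed. Their proof uses a subsequence along which $\|x_n-T(t_n)x_n\|/t_n\to0$. Their estimates supply one when $\sum t_n^2=\infty$, so the difficulty lies with square summable times.

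Saejung [5] noticed the gap and proved convergence when $\liminf t_n=0<\limsup t_n$ and $t_{n+1}-t_n\to0$. This excludes vanishing times. An extension of his work to two semigroups is given in [6]. For the implicit iteration, Akiyama and Suzuki [7] found necessary and sufficient conditions on the parameters. These conditions concern all semigroups and all starting points at once.

In this paper, we fix the semigroup and the starting point, and ask which lower bounds $t_n\ge\tau_n$ make the assertion of [4] true. We treat the case

$$C=H,\qquad T(t)=e^{-tA},\qquad A=A^*\ge0,\qquad x_0\notin F=\ker A,\tag{1.3}$$

with $\{\tau_n\}$ positive, nonincreasing and tending to $0$. Theorem 2.9 shows that an eventual bound $t_n\ge\tau_n$ suffices exactly when

$$\sum_{n=1}^\infty\frac{\tau_n^2}{\|(I-T(\tau_n))^nx_0\|^{1/n}}=\infty.\tag{1.4}$$

No regularity of $x_0$ or of the spectrum is assumed. Condition (1.4) is a weighted finite difference analogue of the Carleman condition defining quasi-analytic vectors [8]. One consequence is that (1.1) can fail for the heat semigroup with a Gaussian starting point and $t_n$ comparable to $1/n$.

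The failure is caused by an oscillation that moves to ever higher frequencies. It resembles the "edge of stability" of gradient descent [9, 10], and the monotonicity formula (2.2) is in the spirit of Akaike's analysis of steepest descent [11]. No result of these three papers is used.

From now on (1.3) is in force. After a translation by $P_Fx_0$ and a scaling, which affect neither (1.1) nor (1.4), we assume

$$\|x_0\|=1,\qquad P_Fx_0=0.$$

Put $B_t=I-T(t)$ and

$$\beta_n=\tfrac12(1-\alpha_n),\qquad r_n=B_{t_n}x_n,\qquad d_n=x_0-x_n,\qquad\gamma_n=\|d_{n+1}\|^2-\|d_n\|^2.$$

Then $0\le B_t\le I$ and $C_n=\{z:\langle r_n,x_n-z\rangle\ge\beta_n\|r_n\|^2\}$. We call $\gamma_n$ the *gain* of the step.

For $\mu\ge0$, the function $s_t(\mu)=(1-e^{-t\mu})/t$ increases in $\mu$, decreases in $t$, and satisfies

$$0\le\mu-s_t(\mu)\le\mu(1-e^{-t\mu}).\tag{1.5}$$

Set

$$m_k(t)=\|B_t^kx_0\|^{1/k},\qquad L_k=m_k(\tau_k)/\tau_k=\|s_{\tau_k}(A)^kx_0\|^{1/k}.$$

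Both are positive and nondecreasing in $k$, and the series in (1.4) is $\sum\tau_k/L_k$. We use two known facts.

**Lemma 1.1** (see [1] and [4, Lemmas 2.1 and 2.2 and their proofs]). *The sequence (1.1) is well defined, $F\subset C_n\cap Q_n\subset Q_{n+1}$, and $\|x_{n+1}-x_n\|^2\le\gamma_n$. In particular, $\|x_n\|^2+\|d_n\|^2\le1$ and $\sum\gamma_n\le1$.*

**Lemma 1.2** (Hardy's inequality [12]). *If $u_l\ge0$ and $\sum u_l<\infty$, then $\sum_k\big(k^{-1}\sum_{l<k}\sqrt{u_l}\big)^2<\infty$.*

## 2. Main results

When discussing one step, we omit the index $n$, write $B=B_t$ and $|v|_B=\langle Bv,v\rangle^{1/2}$, and denote the next iterate by $x'$. Primed quantities are computed at $x'$ with the same $t$. For $d\ne0$, write

$$r=\kappa d+g,\quad g\perp d,\qquad G=\|g\|^2,\qquad R=\frac{|g|_B^2}{G},\qquad E=\frac{G}{R+t},$$

with $R=E=0$ if $g=0$. The first part of the following lemma is Haugazeau's projection formula [2].

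**Lemma 2.1.** *If $r\ne0$, then $d'=\theta d+\eta r$ with $\theta\ge0$ and $\eta\ge\beta$. Moreover, $\langle r,x-x'\rangle=\beta\|r\|^2$ and $\gamma\ge\eta\beta\|r\|^2$. For $d\ne0$ there are two types of step.*

*(I) If $\beta\kappa\|r\|^2\le G$, then $\eta=\beta\|r\|^2/G$, $\theta=1-\eta\kappa$, $x'=x-\eta g$ and $\gamma=\eta^2G$.*

*(II) Otherwise, $\theta=0$ and $\eta=\beta+\kappa\|d\|^2/\|r\|^2$.*

*A step of type I satisfies*

$$\langle g',g\rangle=G(1-\eta R-\eta\kappa').\tag{2.1}$$

*If also $\kappa\ge0$ and $\sigma:=\|g'\|/\|g\|\ge1$, and $\chi$ is the cosine of the angle between $g$ and $g'$, then*

$$(R'-2\kappa')-(R-2\kappa)\ge\frac{2(1+\chi)(\sigma-1)}{\eta}\ge0.\tag{2.2}$$

*Proof.* The vector $d'$ has least norm subject to $\langle d,d'-d\rangle\ge0$ and $\langle r,d'-d\rangle\ge\beta\|r\|^2$. If $d=0$, then $d'=\beta r$. In case I we have $g\ne0$, since the constraints are compatible, and the stated vector satisfies both with equality. In case II it satisfies the second with equality, and $\langle d,d'-d\rangle=\|d\|^2(\beta\kappa-G/\|r\|^2)>0$. The multipliers $\theta,\eta$ therefore certify optimality. Also $\gamma\ge\langle d',d'-d\rangle=\eta\beta\|r\|^2$.

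In case I, $d'=d+\eta g$ and $\kappa'd'+g'=\kappa d+g-\eta Bg$. Pairing with $g$ gives (2.1). Pairing with $g'$ gives $\eta\langle Bg,g'\rangle=(1-\eta\kappa)\langle g,g'\rangle-G'$. For the corresponding unit vectors $\hat g,\hat g'$, these identities read

$$R=\frac{1-\sigma\chi}{\eta}-\kappa',\qquad\langle B\hat g,\hat g'\rangle=\frac{\chi-\sigma}{\eta}-\kappa\chi.$$

Since $|\hat g+\hat g'|_B^2\ge0$,

$$R'-R\ge-2R-2\langle B\hat g,\hat g'\rangle=2\kappa'+2\kappa\chi+2(1+\chi)(\sigma-1)/\eta,$$

which implies (2.2). □

**Lemma 2.2.** *Assume (1.2), (1.4), and $t_n\ge\tau_n$ for all large $n$. Then $x_n\to0$.*

*Proof.* Suppose not. By Lemma 1.1, $\sup\|d_n\|<1$, so $\langle x_n,x_0\rangle=1-\langle d_n,x_0\rangle$ has a positive lower bound. Since $x_0\perp\ker A$, we can choose $\psi\in D(A)$ with $A\psi$ so close to $x_0$ that $\langle r_n,\psi\rangle/t_n=\langle x_n,B_{t_n}\psi/t_n\rangle$ also has a positive lower bound for large $n$.

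Thus there are $c>0$ and $n_0$ such that $\|r_n\|\ge ct_n$, $t_n\ge\tau_n$ and $d_n\ne0$ for $n\ge n_0$. All indices below are at least $n_0$. With $h_n=\eta_nt_n$, Lemmas 1.1 and 2.1 give

$$\sum h_nt_n<\infty,\qquad\sum t_n^2<\infty.\tag{2.3}$$

First, we show that the iterates must contain high frequencies. Let $Y_k$ be the least $Y\ge1$ such that $\|1_{(Y,\infty)}(A)x_i\|\le t_i^2$ for $n_0\le i\le k$. This sequence is nondecreasing. We have

$$|\min(\mu,Y)-s_t(\mu)|\le2Y(1-e^{-t\mu})+t^{-1}1_{(Y,\infty)}(\mu).$$

For $\mu\le Y$ this follows from (1.5). For $\mu>Y$, consider $tY\le1$ and $tY>1$ separately. Hence

$$\|\min(A,Y_k)x_k-r_k/t_k\|\le2Y_k\|r_k\|+t_k.$$

Put $V_k=\frac12\langle\min(A/Y_k,1)x_k,x_k\rangle\ge0$ and $v_k=x_{k+1}-x_k$. Then

$$V_{k+1}-V_k\le-\frac{\beta_k\|r_k\|^2}{t_kY_k}+(2\|r_k\|+t_k)\|v_k\|+\tfrac12\|v_k\|^2.$$

The last two terms are summable, because $\beta_k\|r_k\|\le\|v_k\|$. Therefore

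$$\sum t_k/Y_k<\infty.\tag{2.4}$$

Next, we bound the amplification of high frequencies. Since $\langle d_n,x_0\rangle\ge\|d_{n_0}\|^2$, there is $\psi_1\in D(A)$ with $\inf_n\langle d_n,\psi_1\rangle>0$. Pairing $d_{n+1}=\theta_nd_n+\eta_nr_n$ with $\psi_1$ gives $\theta_n=O(1+h_n)$. Now $x_n=p_n(A)x_0$, where the functions $p_n$ are bounded and

$$p_{n+1}=1-\theta_n(1-p_n)-h_ns_{t_n}p_n.$$

Consequently, for some constant $K_0$,

$$|p_i|\le K_0^k\prod_{n_0\le l<k}\big(1+h_l(1+s_{\tau_k})\big)\qquad(n_0\le i\le k).\tag{2.5}$$

Finally, fix $J\ge\max(8eK_0,1/L_1)$. For a given $k$, put $Y=JL_k$ and distinguish four cases.

1. If $\tau_k^2\le2^{-k}$, then $\tau_k/L_k\le2^{-k/2}/L_1$.
2. If $\tau_kY\ge1$, then $\tau_k/L_k\le Jt_k^2$.
3. If $\sum_{l<k}\sqrt{h_lY}\ge k$, then $\tau_k/L_k\le J\big(k^{-1}\sum_{l<k}\sqrt{h_lt_l}\big)^2$.
4. Otherwise, $w=2s_{\tau_k}(\mu)/Y\ge1$ for $\mu>Y$. For these $\mu$, each factor of the product in (2.5) is at most $2w(1+h_lY)\le2w\exp\sqrt{h_lY}$. So, for $i\le k$,
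$$\|1_{(Y,\infty)}(A)x_i\|\le(4eK_0L_k/Y)^k\le2^{-k}\le t_i^2.$$
Hence $Y_k\le Y$ and $\tau_k/L_k\le Jt_k/Y_k$.

All four bounds are summable, by (2.3), (2.4) and Lemma 1.2. This contradicts (1.4). □

For the converse, we choose the parameters so that the total gain is small. A step of type I has gain $\beta^2\|r\|^4/G$, so the aim is to make $G$ large and keep it large.

We locate the iterates by means of the resolvent curve. Put

$$z_\rho=(I+\rho A)^{-1}x_0,\qquad\varphi(\rho)=\|x_0-z_\rho\|^2,\qquad\varepsilon=|x_0|_B.$$

The function $\varphi$ is continuous, strictly increasing and less than $1$. Also $\varepsilon\to0$ as $t\to0$.

**Lemma 2.3.** *Let $\varepsilon^2\le\beta\le1/4$, $\rho\ge1$ and $z_\rho\in Q_n$. Put $e=x-z_\rho$ and $q=\varphi(\rho)-\|d\|^2$. If $q\ge5\beta t$, then $z_\rho\in C_n$. Moreover, whenever $d\ne0$,*

$$\langle r,e\rangle\ge E/4-\varepsilon^2t^2.\tag{2.6}$$

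*Proof.* Put $\lambda=t/\rho$ and $D=d+e=\rho Az_\rho$. We have $\langle d,e\rangle\ge0$ and $q=\|e\|^2+2\langle d,e\rangle$. Thus $\langle D,e\rangle\ge\max(\|e\|^2,q/2)$.

By (1.5), $r=Be+\lambda D-\lambda\omega(A)D$ with $0\le\omega(A)\le B$. In particular, $|\langle\omega(A)D,v\rangle|\le\varepsilon|v|_B$ for every $v$. It follows that

$$\langle r,e\rangle\ge\tfrac12|e|_B^2+\lambda\langle D,e\rangle-\tfrac12\lambda^2\varepsilon^2,\qquad\|r\|^2\le2|e|_B^2+2\lambda^2.\tag{2.7}$$

Hence $\langle r,e\rangle-\beta\|r\|^2\ge\frac\lambda2(q-5\beta\lambda)$, which proves the first assertion. Next,

$$G=\langle r,g\rangle\le(|e|_B+\lambda\varepsilon)|g|_B+\lambda\|e\|\|g\|.$$

By the Cauchy–Schwarz inequality, $E\le2|e|_B^2+2\lambda^2\varepsilon^2+\lambda\|e\|^2$. Together with (2.7), this gives (2.6). □

Call $\Phi\ge\varphi(1)$ a *ceiling* for $x_n$ if $z_\rho\in Q_n$ whenever $\varphi(\rho)\ge\Phi$. A *state* is an iterate together with a ceiling, and its *gap* is $\Phi-\|d\|^2$. The number $\varphi(1)$ is a ceiling for $x_0$. By Lemma 2.3, after a step with $\varepsilon^2\le\beta\le1/4$ we may use the ceiling

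$$\Phi'=\max(\Phi,\|d\|^2+5\beta t).\tag{2.8}$$

In Lemmas 2.4–2.7, the time $t$ is fixed and sufficiently small, and **all ceilings are assumed to be at most $\varphi(6/5)$**. This assumption is verified in Lemma 2.8. The constants in $O$, $\lesssim$, $\asymp$ depend only on $A$ and $x_0$, and $o(1)$ is uniform as $t\to0$.

If $\Phi=\varphi(\rho)$, then $\|x-z_\rho\|^2$ is at most the gap. Call a state *settled* if its gap is at most $2t$. By (2.8), a step from a settled state has gain at most $2t$ and leads to a settled state.

**Lemma 2.4.** *There is $K\ge1$, depending only on $A$ and $x_0$, such that every settled state satisfies $\|d\|\ge1/K$, $|d|_B=o(1)$, $\|r\|=O(\sqrt t)$ and*

$$|\kappa-t|\le t/5+K\|g\|,\qquad t/K\le\|r\|\le K(t+\|g\|).\tag{2.9}$$

*If $u=d/\|d\|$ and $Bu=|u|_B^2u+b$, then $|u|_B^2\le K(t+\|b\|)$.*

*Proof.* We have $\|x-z\|^2\le2t$ for some $z=z_\rho$ with $1\le\rho\le6/5$. This gives the first three assertions. The number $\langle Az,z\rangle$ has a positive lower bound for these $\rho$, and

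$$\langle d,z\rangle=\rho\langle Az,z\rangle+o(1),\qquad\langle r,z\rangle=t(\langle Az,z\rangle+o(1)),\qquad\langle Bu,z\rangle=O(t).$$

Pairing the decompositions of $r$ and $Bu$ with $z$ gives the rest. In particular, $\kappa=t(1/\rho+o(1))+O(\|g\|)$. □

Fix

$$\delta=(800K)^{-2},\qquad\beta_*=10^{-7}\delta/K^2.$$

We take $t$ so small that $\varepsilon^2\le\beta_*$, and use only $\beta\in[\beta_*,1/4]$. A settled state is called

- *calm* if $\|g\|\le40\sqrt\delta\,t$;
- *steep* if $E>\delta t^2$;
- *good* if it is not steep and $G\ge100\delta t^3$.

A settled state that is not steep has $G\le2\delta t^2$. A good state has $R+t\ge100t$. By (2.9), a calm state satisfies

$$3t/4\le\kappa\le5t/4,\qquad t/K\le\|r\|\le2t.\tag{2.10}$$

A *descent* from a settled state consists of steps with $\beta=\beta_*$, taken for as long as the state is steep. It may be empty.

**Lemma 2.5.** *(a) A descent is finite, the ceiling can be kept unchanged during it, and its total gain is at most $2t$.*

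*(b) A nonempty descent from a state with gap at most $15\beta_*t$ ends at a good state.*

*(c) Suppose that the $\beta_*$-step from a calm state $x^\circ$ is of type I and has $\sigma\ge2$. Then the descent following this step ends with $\|g\|\ge2\|g^\circ\|$.*

*Proof.* (a) At a steep state, (2.9) and $G\le2E$ give $\|r\|^2\le3K^2E/\delta$. Hence $\beta_*\|r\|^2\le E/100$. By (2.6), $\langle r,x-z_\rho\rangle\ge E/5$ for every $z_\rho\in Q_n$ with $\rho\ge1$. All these points lie in $C_n$, so the ceiling can be kept. The total gain is then at most the initial gap, while each step gains at least $\beta_*^2t^2/K^2$.

We also need that each such step is of type I and has $\sigma\ge1/2$. For $\eta=\beta_*\|r\|^2/G$ we have $\eta(R+t)\le1/100$ and

$$\eta^2G=\eta\beta_*\|r\|^2\lesssim\eta t^2+\|r\|^2\lesssim t.$$

So $\eta\kappa<1$ by (2.9), and the step is of type I. Then (2.1) and (2.9) at $x'$ give $\sigma\ge0.98-O(\sqrt t)\sigma$.

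(b) Consider the last steep state. Let $\varphi(\rho)$ be its ceiling, $q\le15\beta_*t$ its gap, and $e=x-z_\rho$. Then

$$\delta t^2/5\le\langle g,e\rangle+\kappa\langle d,e\rangle\le\|g\|\sqrt q+(2t+K\|g\|)q/2\le2\|g\|\sqrt q+15\beta_*t^2.$$

Thus $G\ge\delta^2t^3/(2160\beta_*)\ge400\delta t^3$, and so $G'\ge100\delta t^3$.

(c) Let $\ell$ be the length of the step from $x^\circ$. Then $\ell^2\le2t$ and $\ell\|g^\circ\|\le4\beta_*t^2$. We show by induction along the descent that, with $v=x-x^\circ$,

$$\|v\|\le\ell,\qquad\|g\|\ge2\|g^\circ\|.$$

This holds at the start. Assume it at a steep state, and put $S=B+\kappa^\circ I$. Since $d^\circ=d+v$,

$$Sv=g-g^\circ+(\kappa-\kappa^\circ)d.\tag{2.11}$$

Pairing with $g$ gives $\langle Sv,g\rangle\ge G/2$. As $\langle Sg,g\rangle\le\frac54(R+t)G$, we obtain $\langle Sv,v\rangle\ge E/5>\delta t^2/5$. Pairing with $d$ gives

$$(\kappa-\kappa^\circ)\|d\|^2=\langle Sv,d\rangle-\langle g^\circ,v\rangle=o(1)\langle Sv,v\rangle^{1/2}+O(t^2).$$

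Also $2\langle d,v\rangle=\|d^\circ\|^2-\|d\|^2-\|v\|^2=O(t)$. Pairing (2.11) with $v$ therefore gives

$$\langle g,v\rangle\ge(1-o(1))\langle Sv,v\rangle-4\beta_*t^2\ge E/10.$$

Consequently,

$$\|v-\eta g\|^2=\|v\|^2-\eta\big(2\langle g,v\rangle-\beta_*\|r\|^2\big)\le\ell^2.$$

Moreover, $\|g\|\ge\delta t^2/(10\ell)\ge4\|g^\circ\|$, so $\|g'\|\ge2\|g^\circ\|$. □

The next lemma brings in the $n$th differences in (1.4). High frequencies may happen to cancel along one path, but they cannot cancel along two suitably different paths. Indices now count steps along a path, and tildes refer to the second path.

**Lemma 2.6.** *Let $x$ be calm and $t\lesssim\Lambda\le1$. Consider two paths of $W\ge\log(1/t)$ steps from $x$, along both of which*

$$0\le\theta_i\le1,\qquad\eta_i\asymp1/\Lambda,\qquad\gamma_i\lesssim t^2/\Lambda.\tag{2.12}$$

*Assume one of the following.*

*(1) Both first steps are of type II, and $|1/\eta_0-1/\tilde\eta_0|\gtrsim t^2$.*

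*(2) The first two steps of both paths are of type I, and $|\langle g_1-\tilde g_1,g\rangle|\gtrsim t^2\Lambda$.*

*Then $m_W(t)\lesssim\Lambda$, with a constant independent of $W$, $t$ and $\Lambda$.*

*Proof.* Take $u,b$ at $x$ as in Lemma 2.4. Let $P$ be the orthogonal projection onto $u^\perp$, and put $M=PBP$. Write the $i$th point of a path as $x+f_i+\nu_iu$ with $f_i\perp u$. Then $\|f_i\|=\|Pd_i\|\le1$, and Lemma 2.1 gives

$$f_0=0,\qquad f_{i+1}=(\theta_i-\eta_iM)f_i-\eta_i(g+\nu_ib).\tag{2.13}$$

From $2\|d\|\nu_i=\|d-d_i\|^2+\|d\|^2-\|d_i\|^2$ we get $|\nu_i|\lesssim i^2t^2/\Lambda$.

In case (1), $\nu_1/\eta_0=\|d\|/\eta_0-\langle r,u\rangle$. In case (2), $\nu_1=0$ and $\nu_2/(\eta_0\eta_1)=\langle g_1,g\rangle/\|d\|$. So in case $(j)$ we have $\nu_i=0$ for $i<j$, and the number $\zeta=\nu_j/(\eta_0\cdots\eta_{j-1})$ satisfies

$$|\zeta|+|\tilde\zeta|\lesssim t^2\Lambda^{j-1}\lesssim|\zeta-\tilde\zeta|.$$

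First, we estimate $M^Wb$ and $M^Wg$. Let $J$ be a large constant. For $J\Lambda\le\lambda\le1$, put

$$\pi_i(\lambda)=\prod_{l<i}(\theta_l-\eta_l\lambda),\qquad U=\sum_{i<W}\frac{\eta_i}{\pi_{i+1}},\qquad V=\sum_{i<W}\frac{\eta_i\nu_i}{\pi_{i+1}}.$$

Each factor of $\pi_i$ equals $-\eta_l\lambda(1+O(1/J))$ and has modulus at least $\lambda/(K_1\Lambda)$, with $K_1$ independent of $J$. Hence $|\eta_i/\pi_{i+1}|\le2\lambda^{-1}(K_1\Lambda/\lambda)^i$. Separating the term $i=0$ of $U$ and the term $i=j$ of $V$, we find

$$U=-\frac{1+O(1/J)}{\lambda},\qquad\frac VU=(-\lambda)^{-j}\big(\zeta+O(t^2\Lambda^{j-1}/J)\big).$$

For $J$ large enough, it follows that

$$|V/U|\lesssim1,\qquad|V/U-\tilde V/\tilde U|\gtrsim t^3,\qquad|\pi_WU|\ge\tfrac12\big(\lambda/(K_1\Lambda)\big)^W.$$

Let $\Pi=1_{[J\Lambda,\infty)}(M)$. By (2.13), $\Pi f_W=-\pi_W(M)\big(U(M)\Pi g+V(M)\Pi b\big)$. Thus, for both paths,

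$$\big\|M^W\big(\Pi g+(V/U)(M)\Pi b\big)\big\|\le2(K_1\Lambda)^W.$$

Subtracting gives $\|M^W\Pi b\|\lesssim t^{-3}(K_1\Lambda)^W$, and the same bound for $M^W\Pi g$ follows. On the range of $I-\Pi$ we have $M\le J\Lambda$. Since $1/t\le e^W$ and $\Lambda\gtrsim t$, there is a constant $K_2$ with

$$\|M^Wb\|+\|M^Wg\|\le(K_2\Lambda)^{W+1}.\tag{2.14}$$

Next, we estimate $b$. Put $b_0=1_{[0,K_2\Lambda]}(M)b$, which is orthogonal to $u$. By (2.14), $\|b-b_0\|\le K_2\Lambda$. Also

$$\|b_0\|^2=\langle Bu,b_0\rangle\le|u|_B(K_2\Lambda)^{1/2}\|b_0\|.$$

Lemma 2.4 now gives $\|b\|^2\lesssim\Lambda(\Lambda+\|b\|)$. Hence $\|b\|+|u|_B^2\lesssim\Lambda$. Since $x$ is calm, also $\|g\|+|\kappa|\lesssim\Lambda$.

Finally, we pass from $M$ to $B$. We have $Mu=0$ and

$$(B-M)v=\langle v,u\rangle Bu+\langle v,b\rangle u,\qquad Bx_0=\|d\|Bu+\kappa d+g.$$

Apply $\|M^kv\|\le\|v\|^{1-k/W}\|M^Wv\|^{k/W}$ to $b$ and $g$. For some constant $K_3$ and all $0\le k\le W$, this yields

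$$\|M^k(B-M)\|\le(K_3\Lambda)^{k+1},\qquad\|M^kBx_0\|\le(K_3\Lambda)^{k+1}.$$

Expand $B^Wx_0=(M+(B-M))^{W-1}Bx_0$. Each of the $2^{W-1}$ terms is a product of blocks $M^k(B-M)$ applied to a vector $M^lBx_0$, and so has norm at most $(K_3\Lambda)^W$. Thus $m_W(t)\le2K_3\Lambda$. □

**Lemma 2.7.** *Suppose that the spectral measure of $x_0$ for $A$ has unbounded support.*

*(a) From a state with gap at most $5\beta_*t$, a good state can be reached with total gain $O(t\log(1/t))$.*

*(b) There is a constant $K_*$ with the following property. Let $W(\Lambda)$ be the least integer $W\ge\log(1/t)$ with $m_W(t)>K_*\Lambda$, or $\infty$ if there is none. Let $N\ge1$. From a good state with $G=\Lambda t^2$, there is a path of at most $\min(N,W(\Lambda))$ steps, each of gain $O(t^2/\Lambda)$. Either this path has $N$ steps, or the descent following it ends at a good state with $G\ge4\Lambda t^2$.*

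*Proof.* (a) We use $\beta\in\{\beta_*,2\beta_*,3\beta_*\}$, so the gap remains at most $15\beta_*t$, and we stop as soon as $G\ge100\delta t^3$. By Lemma 2.5(b), the subsequent descent, empty or not, ends at a good state. Before the stop all states are calm, and Lemma 2.1 and (2.10) give (2.12) with $\Lambda=t$.

We may assume that the stop occurs neither at the initial state nor at its successors for $\beta_*$ and $2\beta_*$. Suppose that the $2\beta_*$-step is of type II at one of these three states. Move there, and start two paths with $2\beta_*$ and $3\beta_*$. Then $\tilde\eta_0-\eta_0=\beta_*$, so condition (1) of Lemma 2.6 holds.

Otherwise, start two paths at the initial state with $\beta_*$ and $2\beta_*$. Then $\tilde\eta_0=2\eta_0$, and by (2.1) and (2.10),

$$\langle g_1-\tilde g_1,g\rangle=\beta_*\|r\|^2(R+2\tilde\kappa_1-\kappa_1)\gtrsim t^3.$$

In both cases all later steps use $\beta_*$. In the second case, condition (2) therefore holds.

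For $W=\lceil\log(1/t)\rceil$ and every fixed $Y>0$,

$$m_W(t)\ge(1-e^{-tY})\|1_{[Y,\infty)}(A)x_0\|^{1/W}=(Y-o(1))t.$$

So $m_W(t)/t\to\infty$. By Lemma 2.6, one of the paths stops within $W$ steps when $t$ is small. Each step gains at most $2t$, which proves (a).

(b) Denote the given state by $x^\circ$. First, consider any settled state with

$$\|g^\circ\|\le\|g\|\le10\|g^\circ\|,\qquad R\ge0.9(R^\circ+t).\tag{2.15}$$

It is calm, $R\ge90t$, and $G/R\le112\delta t^2$. Put $\bar\beta=\max\big(\beta_*,7G/(R\|r\|^2)\big)$. By (2.10), $\bar\beta\le1/4$ and all steps with $\beta\in[\beta_*,\bar\beta]$ are of type I. For $\beta=\bar\beta$ we have $\eta R\ge7$. Since $\kappa'\ge-K\|g'\|$, formula (2.1) then gives $\sigma\ge6-K\sqrt{2t}\,\sigma$, so $\sigma>5$.

Define the *holding step* by the least $\beta\ge\beta_*$ for which $\sigma\ge1$. By continuity it exists, and it has either $\sigma=1$ or $\beta=\beta_*$.

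If the holding step from $x^\circ$ has $\sigma\ge2$, Lemma 2.5(c) finishes the proof. Otherwise, start one path with this step, and another with a larger $\beta$ for which $\sigma=5$. Continue both by holding steps. Stop a path as soon as a holding step has $\sigma\ge2$, or $\|g\|\ge10\|g^\circ\|$.

By (2.2), $Z=R-2\kappa$ is nondecreasing, and $Z^\circ\ge0.9(R^\circ+t)$. Hence (2.15) persists until the stop. The paths are therefore well defined and satisfy (2.12).

Next, we check the outcome of a stop. If the last holding step has $\sigma\ge2$, apply Lemma 2.5(c). Otherwise, all states of the path have $\|g\|<20\|g^\circ\|$ and are calm. Consider a holding step with $1<\sigma<2$. It has $1/\eta\ge G/(4\beta_*t^2)$. If $\chi\ge0$, then (2.2) gives

$$Z'-Z\ge\frac{G'-G}{6\beta_*t^2}.$$

If $\chi<0$, then $\eta(R+\kappa')>1$ by (2.1), and

$$Z'\ge Z\ge\tfrac23(R+\kappa')\ge\frac{G'}{24\beta_*t^2}.$$

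By induction, $Z\ge(G-G_1)/(24\beta_*t^2)$ after the first step, where $G_1\le25G^\circ$. At the stop $G\ge4G_1$, so $E\le G/Z\le32\beta_*t^2<\delta t^2$. The final state is thus already good.

Finally, we bound the length. Consider the two first steps, and let $P$ be the orthogonal projection onto $(d^\circ)^\perp$. For each of them,

$$Pg'=(1-\eta\kappa')g-\eta PBg,\qquad0\le\eta\kappa'\le1.$$

Also $\|Pg'\|=(1-o(1))\|g'\|$, because $\langle g',d\rangle=-\eta\langle g',g\rangle$. Hence $\eta_0\|PBg\|\le3\|g\|$ and $\tilde\eta_0\|PBg\|\ge3.9\|g\|$, so $\tilde\eta_0\ge1.3\eta_0$. By (2.1),

$$\langle g_1-\tilde g_1,g^\circ\rangle\ge\tfrac14G^\circ\eta_0(R^\circ+t)\ge\frac{\beta_*G^\circ}{4K^2\delta}\gtrsim t^2\Lambda.$$

Let $K_*$ be the constant that Lemma 2.6 supplies for these paths. If $W(\Lambda)\le N$, one of the paths stops within $W(\Lambda)$ steps. If $W(\Lambda)>N$, follow either path until it stops or has $N$ steps. □

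**Lemma 2.8.** *Under the assumption of Lemma 2.7, there is a constant $K_4$ such that the following holds for all small $t$ and all $N\ge1$. If a state has ceiling $\Phi$ and*

$$\Phi^+:=\Phi+K_4\Big(t\log\frac1t+\sum_{k=1}^N\frac{t^2}{m_k(t)}\Big)\le\varphi(6/5),$$

*then one can take $N$ steps with time $t$ and $\beta\in[\beta_*,1/4]$, keeping the ceilings at most $\Phi^+$.*

*Proof.* Use $\beta_*$ while the gap exceeds $5\beta_*t$. By (2.8), the ceiling does not change. Then apply Lemma 2.7(a), and afterwards apply Lemma 2.7(b) repeatedly, each time followed by its descent. Break off after $N$ steps in all.

The successive values of $\Lambda$ lie in $[100\delta t,1]$ and grow by a factor of at least $4$. There are $O(\log(1/t))$ of them, so the descents gain $O(t\log(1/t))$ together. Moreover,

$$\min(N,W(\Lambda))\le\log(1/t)+2+\#\{k\le N:m_k(t)\le K_*\Lambda\}.$$

Summing geometric series, we obtain

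$$\sum_\Lambda\frac{t^2}{\Lambda}\min(N,W(\Lambda))\lesssim t\log\frac1t+\sum_{k=1}^N\frac{t^2}{m_k(t)}.$$

When Lemma 2.7(a) is invoked, $\|d\|^2\le\Phi$. Every later step produces a ceiling of at most $\|d\|^2+2t$, with $d$ taken before that step. This gives the bound $\Phi^+$ for a suitable $K_4$.

This bound on a new ceiling uses only the gains of earlier steps. It applies equally to trial steps and to the discarded paths, which are followed for no more steps than were counted above. By induction, no ceiling considered exceeds $\varphi(6/5)$, and the standing assumption is justified. □

**Theorem 2.9.** *Let $A$ be a nonnegative self-adjoint operator in a real Hilbert space $H$. Let $C=H$, $T(t)=e^{-tA}$ and $x_0\notin F$. Let $\{\tau_n\}$ be positive and nonincreasing, with limit $0$. The following are equivalent.*

*(i) $\sum_{n\ge1}\tau_n^2\,\|(I-T(\tau_n))^nx_0\|^{-1/n}=\infty$.*

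*(ii) The sequence (1.1) converges strongly to $P_Fx_0$ whenever (1.2) holds and $t_n\ge\tau_n$ for all large $n$.*

*(iii) The point $P_Fx_0$ is a weak cluster point of (1.1) whenever (1.2) holds, $\{t_n\}$ is nonincreasing, and $\tau_n\le t_n\le2\tau_n$ for all large $n$.*

*Proof.* Lemma 2.2 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails, so that $\sum\tau_k/L_k<\infty$. For a small integer power $\bar t\le\tau_1$ of $2$, put

$$t_n=\min\big(\bar t,\,2^{\lceil\log_2\tau_n\rceil}\big).$$

These times are as required in (iii). It suffices to choose $\beta_n\in[\beta_*,1/4]$ so that all ceilings, starting from $\varphi(1)$, remain at most $\varphi(6/5)$. Indeed, then $\|d_n\|^2\le\varphi(6/5)$, so

$$\langle x_n,x_0\rangle\ge1-\varphi(6/5)^{1/2}>0\quad\text{for all }n,$$

and $0$ is not a weak cluster point.

If the spectral measure of $x_0$ has bounded support, then $\{L_k\}$ is bounded and $\sum\tau_n<\infty$. Take $\beta_n=1/4$. By (2.8), the ceiling increases by at most $2\sum\min(\bar t,2\tau_n)$ in total. This tends to $0$ with $\bar t$.

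Otherwise, apply Lemma 2.8 successively to the blocks on which $t_n$ is constant. Let $n(t)\ge1$ be the last index of the block with value $t$. This block has at most $n(t)+1$ steps. For $1\le k\le n(t)$ we have $t\le\min(\bar t,2\tau_k)$. Hence $s_t\ge s_{\tau_k}/2$ and $m_k(t)\ge tL_k/2$. Since $m_k(t)$ is nondecreasing in $k$ and the values $t$ are distinct powers of $2$, the increments in Lemma 2.8 sum to at most a constant times

$$\sum_t\Big(t\log\frac1t+\sum_{k=1}^{n(t)}\frac t{L_k}\Big)\lesssim\bar t\log\frac1{\bar t}+\sum_{k\ge1}\frac{\min(\bar t,\tau_k)}{L_k}.$$

This also tends to $0$ with $\bar t$, by dominated convergence. In both cases, a small $\bar t$ makes the total increase less than $\varphi(6/5)-\varphi(1)$. Thus (iii) fails. □

**Corollary 2.10.** *Let $A\ne0$ and $\{\tau_n\}$ be as in Theorem 2.9. If $A$ is bounded, then (ii) holds for every $x_0\notin F$ if and only if $\sum\tau_n=\infty$. If $A$ is unbounded, it holds for every $x_0\notin F$ if and only if $\sum\tau_n^2=\infty$.*

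*Proof.* We always have $L_1\le L_n\le1/\tau_n$, and $L_n\le\|A\|$ when $A$ is bounded. This proves everything except necessity for unbounded $A$. In that case, choose unit vectors $e_n$ in the spectral subspaces of pairwise disjoint sets $S_n\subset[1/\tau_n,\infty)$, and put $x_0=\sum_{n\ge1}2^{-n}e_n$. Then $\|B_{\tau_n}^nx_0\|^{1/n}\ge1/4$, so (i) implies $\sum\tau_n^2=\infty$. □

**Corollary 2.11.** *Let $T(t)=e^{t\Delta}$ on $L^2(\mathbb R^N)$, let $\hat x_0(\xi)=\exp(-|\xi|^q)$, and let $\tau_n=(n+1)^{-p}$, where $p,q>0$. Then (ii) holds if and only if*

$$p\le\max\Big(\frac12,\;1-\frac2q\Big).$$

*Proof.* Stirling's formula gives $\|\Delta^nx_0\|^{1/n}\asymp n^{2/q}$. Hence $\|B_{\tau_n}^nx_0\|^{1/n}\lesssim\min(1,\tau_nn^{2/q})$. Restricting the Fourier integral to $n^{1/q}\le|\xi|\le2n^{1/q}$ gives the reverse inequality. The terms in (i) are therefore comparable to $\max(n^{-2p},n^{-p-2/q})$. □

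*Remark 2.12.* For $x_0\in\bigcap_nD(A^n)$, the weighted Carleman condition $\sum\tau_n\|A^nx_0\|^{-1/n}=\infty$ implies (i). When (i) fails, our construction chooses $\alpha_n$ according to the orbit and rounds $\tau_n$ within a factor of $2$ for large $n$. We do not claim that (i) is necessary for each single prescribed pair of sequences $\{\alpha_n\}$, $\{t_n\}$, or that the criterion extends to nonlinear or non-self-adjoint semigroups.
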